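\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}_1^d}
\newcommand{\ve}{\varepsilon}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\title{Convergence of replicator-mutator particle systems\\ via a variance inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle systems with killing resampling approximate the replicator--mutator PDE. For unbounded potentials on $\Rd$, Borghi recently proved that the error in bounded Wasserstein distance has the rate of $N$ independent samples, plus a term of first order in the time step. We give a short, self-contained proof that uses no coupling of particles and no stochastic calculus. The main step is an induction showing that, for any time step and any nonnegative potential, the unnormalized empirical measure obeys the usual variance bound for independent samples up to a factor of two. The proof also lowers the moment assumption from $q\geq4$ to $q>2$.
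\end{abstract}

\noindent\textbf{Keywords:} replicator-mutator equation, Feynman--Kac particle systems, killing resampling, Wasserstein distance, propagation of chaos

\medskip
\noindent\textbf{MSC codes:} 65C35, 60B10, 60K35

\section{Introduction and main result}

Particle filters, genetic algorithms and models of evolving populations share one mechanism: individuals move at random, and those in unfavorable positions are replaced by copies of others. When the motion is Brownian with strength $\sigma\geq0$ and the death rate is a potential $V\geq 0$, a large population is described by the replicator--mutator equation
\begin{equation}\label{eq:pde}
\partial_t\rho_t=\frac{\sigma^2}{2}\Delta\rho_t-\bigl(V-\rho_t(V)\bigr)\rho_t,
\end{equation}
where $\mu(f)$ stands for $\int f\dd\mu$. This paper concerns the error made when \eqref{eq:pde} is simulated with the following scheme.

\begin{algo}[Killing resampling and mutation]\label{alg}
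Fix $N\geq1$ and $\tau\in(0,1]$, and put $t_n=n\tau$ and $G=e^{-\tau V}$. Draw $X_0^1,\dots,X_0^N$ independently from $\rho_0$. Given the particles up to step $n$, do the following independently for each $i$.
\begin{enumerate}
\item With probability $G(X_n^i)$, keep the position $X_n^i$. Otherwise replace it by $X_n^j$, where $j\in\{1,\dots,N\}$ is drawn with probability proportional to $G(X_n^j)$.
\item Add an independent $\mathcal N(0,\sigma^2\tau I_d)$ increment to obtain $X_{n+1}^i$.
\end{enumerate}
The output is the empirical measure $\rho_n^N=\frac1N\sum_{i=1}^N\delta_{X_n^i}$.
\end{algo}

\subsection{Contribution}

We give a simpler proof of the main result of Borghi \cite[Theorem 1.2]{borghi}. The distance and the rate in that result are
\[
\W(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\E\bigl[|X-Y|\wedge1\bigr],\qquad
\ve(N,d)=\begin{cases}N^{-1/2},&d=1,\\(1+\log N)N^{-1/2},&d=2,\\N^{-1/d},&d\geq3.\end{cases}
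\]

\begin{assumption}\label{asm}
The potential $V$ belongs to $C^2(\Rd)$, and for some constants $C_V,C_V',C_V''$,
\[
0\leq V(x)\leq C_V(1+|x|^2),\qquad|\nabla V(x)|\leq C_V'+V(x),\qquad|\Delta V(x)|\leq C_V''(1+|x|^2).
\]
\end{assumption}

\begin{theorem}\label{t:main}
Suppose that Assumption \ref{asm} holds and that $\rho_0\in\mathcal P(\Rd)$ has a finite moment of order $q>2$. Let $(\rho_t)_{t\in[0,T]}$ be a weak solution of \eqref{eq:pde} (Definition \ref{def:sol}). Then for all $N\geq1$ and $\tau\in(0,1]$, the output of Algorithm \ref{alg} satisfies
\[
\sup_{t_n\leq T}\E\,\W(\rho_n^N,\rho_{t_n})\leq Ce^{C(1+T^2)}\bigl(\ve(N,d)+\tau\bigr).
\]
The constant $C$ depends only on the coefficients $V,\sigma$, on $d,q$, and on the $q$-th moment of $\rho_0$.
\end{theorem}

In \cite{borghi} this is stated for $q\geq4$, with a prefactor $1+T^2$ that can be absorbed in the exponential. The proof there couples the particles to an auxiliary i.i.d.\ system, using a measurable selection of optimal couplings from \cite{borghiGA}. It estimates the mismatch between the resampling events and between the partition functions, and feeds the Fournier--Guillin theorem \cite{FG} into a Gr\"onwall argument. The time error is treated with the Feynman--Kac formula for \eqref{eq:pde}, It\^o's formula and the Burkholder--Davis--Gundy inequality.

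We work instead with unnormalized measures, whose evolution is linear. A suitable multiple $\gamma_n^N$ of $\rho_n^N$ has as its mean a deterministic splitting scheme $\gamma_n$, and a short induction (Lemma \ref{l:var}) gives
\begin{equation}\label{eq:key}
\Var\gamma_n^N(f)\leq\frac2N\,\gamma_n(f^2)\qquad\text{for }f\geq0.
\end{equation}
The constant does not depend on $n$, $\tau$ or $V$, so no sampling error has to be propagated in a transport distance. We sum \eqref{eq:key} over dyadic cells once, at the final time, and obtain the rate $\ve(N,d)$. This part uses no regularity of $V$. The time error follows by inserting one explicit test function in the weak form of the equation. The only result on optimal transport that we quote is Kantorovich--Rubinstein duality.

\subsection{Related literature}

Unnormalized particle measures and their unbiasedness are classical \cite{delmoral}. For continuous-time Fleming--Viot systems, Villemonais \cite{villemonais} and C\'erou, Delyon, Guyader and Rousset \cite{CDGR} used martingales to bound the mean square error by a universal multiple of $\|f\|_\infty^2/N$. A loss of at most a factor two against independent sampling is also known for the asymptotic variance of the estimated survival probability; see \cite{CGR}. These are the closest precedents for \eqref{eq:key}, which is a discrete-time, non-asymptotic counterpart with $\gamma_n(f^2)$ in place of $\|f\|_\infty^2$. We are not aware of an earlier statement in this form, which is what lets us use unbounded test functions.

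Algorithm \ref{alg} is among the schemes studied in \cite{DJLMP}, where a mean square error of order $N^{-1}+\tau^2$ is obtained for a single regular observable and a bounded potential. Time-uniform bounds for single observables and unbounded potentials are proved under Lyapunov conditions in \cite{DGJ}. Wasserstein bounds on the torus are given in \cite{JM}.

The multiscale method for empirical measures goes back to Dudley \cite{dudley} and was developed in \cite{DSS,FG}. We follow the version of Kloeckner \cite[Section 2]{kloeckner}, who decomposes the test function on a cube and points out that independence is not needed. We reduce $\Rd$ to a cube by a weight and a change of variables, in place of the dyadic shells of \cite{DSS,FG}. Estimating a splitting error by a commutator is standard in numerical analysis; see \cite{JL}. The elementary computations of Section \ref{sec:lemmas} also occur in the proofs of \cite[Lemmas 2.1 and 2.3]{borghi}, and we give them in full.

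\section{Preliminary lemmas}\label{sec:lemmas}

From now on the hypotheses of Theorem \ref{t:main} are in force and all times lie in $[0,T]$. The letter $C$ denotes constants with the dependence stated there. We write $\langle x\rangle=(1+|x|^2)^{1/2}$. For a function $f$ and a finite signed measure $\mu$, set
\[
\|f\|_{\BL}=\max\{\|f\|_\infty,\Lip f\},\qquad\|\mu\|_*=\sup\{\mu(f):\|f\|_{\BL}\leq1\}.
\]
For probability measures, Kantorovich--Rubinstein duality \cite[Chapter 5]{villani} states that
\begin{equation}\label{eq:dual}
\W(\mu,\nu)=\sup\{\nu(\phi)-\mu(\phi):|\phi(x)-\phi(y)|\leq|x-y|\wedge1\text{ for all }x,y\}.
\end{equation}

\subsection{Useful bounds}

Let $B$ be a standard Brownian motion and $P_tf(x)=\E f(x+\sigma B_t)$. The linear splitting scheme and its normalization are
\[
Qf=G\,P_\tau f,\qquad\gamma_n(f)=\rho_0(Q^nf),\qquad\eta_n=\gamma_n/\gamma_n(1).
\]
If $Y_t=Y_0+\sigma B_t$ with $Y_0\sim\rho_0$ independent of $B$, the Markov property gives
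\begin{equation}\label{eq:fk}
\gamma_n(f)=\E\Bigl[f(Y_{t_n})\,e^{-\tau\sum_{k<n}V(Y_{t_k})}\Bigr].
\end{equation}
From $V\geq0$ and Brownian scaling we get
\begin{equation}\label{eq:mom}
\gamma_n\leq\mathrm{Law}(Y_{t_n}),\qquad\E\langle Y_t\rangle^p\leq C(1+T)^{p/2}\quad\text{for }p\in\{2,q\}.
\end{equation}
The next lemma allows us to ignore normalizing constants.

\begin{lemma}\label{l:norm}
For every $\mu\in\mathcal P(\Rd)$ and every $c>0$,
\[
\W(\mu,\eta_n)\leq e^{CT(1+T)}\,\|c\mu-\gamma_n\|_*.
\]
\end{lemma}

\begin{proof}
Take $\phi$ as in \eqref{eq:dual} and put $f=\phi-\mu(\phi)$. Then $\|f\|_{\BL}\leq1$ and $\mu(f)=0$, so
\[
\gamma_n(1)\bigl(\eta_n(\phi)-\mu(\phi)\bigr)=(\gamma_n-c\mu)(f)\leq\|c\mu-\gamma_n\|_*.
\]
By Jensen's inequality in \eqref{eq:fk} and by \eqref{eq:mom}, $\gamma_n(1)\geq e^{-\tau\sum_{k<n}\E V(Y_{t_k})}\geq e^{-CT(1+T)}$.
\end{proof}

\subsection{Stability of the linear scheme}

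The following bound is needed only for the time error.

\begin{lemma}\label{l:stab}
If $r\geq0$ and $\|f\|_{\BL}\leq1$, then $\|e^{-rV}P_rf\|_{\BL}\leq1+C_V'r$.
\end{lemma}

\begin{proof}
We have $\|P_rf\|_{\BL}\leq1$. Hence $e^{-rV}P_rf$ is bounded by $1$, and its gradient is bounded almost everywhere by
\begin{equation}\label{eq:grad}
e^{-rV}(1+r|\nabla V|)\leq e^{-rV}(1+rV)+C_V'r\leq1+C_V'r.\qedhere
\end{equation}
\end{proof}

\section{Variance and limit $N\to\infty$}

\subsection{The unnormalized particle system}

Define
\[
z_0=1,\qquad z_{n+1}=z_n\,\rho_n^N(G),\qquad\gamma_n^N=z_n\,\rho_n^N.
\]
Note that $z_{n+1}$ lies in $(0,1]$ and is determined by the particles up to step $n$.

\begin{lemma}\label{l:var}
For every measurable $f\geq0$ with $\gamma_n(f^2)<\infty$,
\[
\E\,\gamma_n^N(f)=\gamma_n(f),\qquad\Var\gamma_n^N(f)\leq\frac2N\,\gamma_n(f^2).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $f$ is bounded. Write $\E_n$ and $\Var_n$ for the mean and variance given the particles up to step $n$. The $X_{n+1}^i$ are conditionally independent, and
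\begin{equation}\label{eq:step}
\E_nf(X_{n+1}^i)=Qf(X_n^i)+\bigl(1-G(X_n^i)\bigr)\frac{\rho_n^N(Qf)}{\rho_n^N(G)}\ \geq\ Qf(X_n^i)\ \geq\ 0.
\end{equation}
Averaging the equality over $i$ gives $\E_n\rho_{n+1}^N(f)=\rho_n^N(Qf)/\rho_n^N(G)$, that is,
\begin{equation}\label{eq:mean}
\E_n\gamma_{n+1}^N(f)=\gamma_n^N(Qf).
\end{equation}
Iterating proves the first claim. The second then follows from the stronger inequality
\begin{equation}\label{eq:ind}
N\Var\gamma_n^N(f)\leq\E\bigl[(2-z_n)\,\gamma_n^N(f^2)\bigr]\qquad\text{for all bounded }f\geq0,
\end{equation}
which we prove by induction. It holds for $n=0$ because the initial particles are i.i.d. Assume it for $n$, and put
\[
a=\E_n\gamma_{n+1}^N(f^2)=\gamma_n^N\bigl(Q(f^2)\bigr),\qquad b=\gamma_n^N\bigl((Qf)^2\bigr).
\]
Since $Q1\leq1$, the Cauchy--Schwarz inequality gives $0\leq b\leq a$. By conditional independence and the inequalities in \eqref{eq:step},
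\[
N\Var_n\gamma_{n+1}^N(f)=\frac{z_{n+1}^2}{N}\sum_{i=1}^N\Bigl(\E_nf^2(X_{n+1}^i)-\bigl(\E_nf(X_{n+1}^i)\bigr)^2\Bigr)\leq z_{n+1}a-\frac{z_{n+1}^2}{z_n}\,b.
\]
The induction hypothesis for $Qf$ reads $N\Var\gamma_n^N(Qf)\leq\E[(2-z_n)b]$. By \eqref{eq:mean} and the law of total variance,
\begin{align*}
N\Var\gamma_{n+1}^N(f)&\leq\E\Bigl[z_{n+1}a+\Bigl(2-z_n-\frac{z_{n+1}^2}{z_n}\Bigr)b\Bigr]\\
&\leq\E\bigl[z_{n+1}a+2(1-z_{n+1})b\bigr]\leq\E\bigl[(2-z_{n+1})a\bigr].
\end{align*}
Here we used $z_n+z_{n+1}^2/z_n\geq2z_{n+1}$, and then $b\leq a$ and $z_{n+1}\leq1$. As $z_{n+1}$ is known at step $n$, the last expression equals $\E[(2-z_{n+1})\gamma_{n+1}^N(f^2)]$. This is \eqref{eq:ind} for $n+1$.
\end{proof}

\subsection{Propagation of chaos}

We now pass from a single test function to the supremum over all of them.

\begin{proposition}\label{p:N}
For $t_n\leq T$ we have $\E\|\gamma_n^N-\gamma_n\|_*\leq C(1+T)^{q/4}\,\ve(N,d)$.
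\end{proposition}

\begin{proof}
Let $w(x)=\langle x\rangle^{q/2}$. Since $q>2$, the integral $\kappa=\int_{\mathbb R}\langle s\rangle^{-q/2}\dd s$ is finite, and the coordinates
\[
y_i=\frac1\kappa\int_{-\infty}^{x_i}\langle s\rangle^{-q/2}\dd s,\qquad i=1,\dots,d,
\]
identify $\Rd$ with $(0,1)^d$. Let $\mathcal D_j$, $j\geq0$, be the nested partitions of $\Rd$ into the $2^{jd}$ cells that are dyadic cubes of side $2^{-j}$ in these coordinates.

Take $f$ with $\|f\|_{\BL}\leq1$ and write $f=w\psi$. Then $|\psi|\leq1$. Since $|\nabla w|\leq qw$, we have almost everywhere
\[
|\partial_{y_i}\psi|=\kappa\,\frac{\langle x_i\rangle^{q/2}}{w}\,\Bigl|\partial_{x_i}f-f\,\frac{\partial_{x_i}w}{w}\Bigr|\leq\kappa(1+q).
\]
So $\psi$ oscillates by at most $C2^{-j}$ on each cell of $\mathcal D_j$. Let $\psi_j$ equal $\inf_A\psi$ on each $A\in\mathcal D_j$, and let $\psi_{-1}=0$. For any $J\geq0$,
\[
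f=\sum_{j=0}^Jw\,(\psi_j-\psi_{j-1})+w\,(\psi-\psi_J).
\]
The function $\psi_j-\psi_{j-1}$ is constant on the cells of $\mathcal D_j$ and bounded by $C2^{-j}$, and $|\psi-\psi_J|\leq C2^{-J}$. Taking the supremum over $f$, we obtain
\begin{equation}\label{eq:dyadic}
\|\gamma_n^N-\gamma_n\|_*\leq C\sum_{j=0}^J2^{-j}\sum_{A\in\mathcal D_j}\bigl|(\gamma_n^N-\gamma_n)(w\mathbf 1_A)\bigr|+C2^{-J}(\gamma_n^N+\gamma_n)(w).
\end{equation}

Put $M=\gamma_n(w^2)^{1/2}$, so that $M\leq C(1+T)^{q/4}$ by \eqref{eq:mom}. Lemma \ref{l:var} and the Cauchy--Schwarz inequality give $\E\gamma_n^N(w)=\gamma_n(w)\leq M$ and
\[
\sum_{A\in\mathcal D_j}\E\bigl|(\gamma_n^N-\gamma_n)(w\mathbf 1_A)\bigr|\leq\sum_{A\in\mathcal D_j}\sqrt{\frac{2\gamma_n(w^2\mathbf 1_A)}{N}}\leq2^{jd/2}M\sqrt{\frac2N}.
\]
Hence the expectation of \eqref{eq:dyadic} is at most
\[
CM\Bigl(N^{-1/2}\sum_{j=0}^J2^{j(d/2-1)}+2^{-J}\Bigr).
\]
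Choose $J$ with $2^J\leq N^{1/d}<2^{J+1}$. The sum is bounded if $d=1$, equals $J+1$ if $d=2$, and is at most $CN^{1/2-1/d}$ if $d\geq3$. In each case the bracket is at most $C\ve(N,d)$.
\end{proof}

\section{Limit $\tau\to0$ and proof of the main theorem}

Write $L=\frac{\sigma^2}{2}\Delta-V$. We use the same notion of solution as \cite{borghi}, making explicit the integrability that its last term requires.

\begin{definition}\label{def:sol}
A curve $\rho\in C([0,T],\mathcal P(\Rd))$ is a weak solution of \eqref{eq:pde} if $s\mapsto\rho_s(V)$ is integrable and
\[
\rho_t(\phi)=\rho_0(\phi)+\int_0^t\bigl(\rho_s(L\phi)+\rho_s(V)\rho_s(\phi)\bigr)\dd s\qquad\text{for }\phi\in C_c^\infty(\Rd),\ t\in[0,T].
\]
\end{definition}

\subsection{Time-discretization error}

Set $m_t=e^{-\int_0^t\rho_s(V)\dd s}\rho_t$. By the product rule, $m_t(\phi)=\rho_0(\phi)+\int_0^tm_s(L\phi)\dd s$ for $\phi\in C_c^\infty(\Rd)$. This extends in the usual way to
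\begin{equation}\label{eq:weak}
m_{t'}(u_{t'})-m_t(u_t)=\int_t^{t'}m_s\bigl((\partial_s+L)u_s\bigr)\dd s
\end{equation}
for all $u\in C^{1,2}([t,t']\times\Rd)$ such that $u$ and $\nabla u$ are bounded and $(\partial_s+L)u$ is integrable against $m_s(\mathrm dx)\dd s$. Indeed, \eqref{eq:weak} holds for sums of products $\theta(s)\phi(x)$ with $\theta\in C^1$ and $\phi\in C_c^\infty$, hence by $C^{1,2}$ approximation for compactly supported $u$. In general, apply it to $\chi(x/R)u$, where $\chi\in C_c^\infty$ equals $1$ near the origin, and let $R\to\infty$. The terms containing derivatives of the cutoff are uniformly $O(1/R)$.

\begin{proposition}\label{p:time}
For $t_n\leq T$ we have $\|m_{t_n}-\gamma_n\|_*\leq CT(1+T)e^{CT}\,\tau$.
\end{proposition}

\begin{proof}
First apply \eqref{eq:weak} on $[0,t]$ to $u_s=P_{t-s}\phi$, with $0\leq\phi\in C_c^\infty(\Rd)$. Since $(\partial_s+L)u_s=-Vu_s\leq0$, we get $m_t\leq\mathrm{Law}(Y_t)$. By \eqref{eq:mom},
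\begin{equation}\label{eq:m2}
m_t(\langle x\rangle^2)\leq C(1+T).
\end{equation}

Next let $f$ be smooth with bounded derivatives and $\|f\|_{\BL}\leq1$. For $s\in[t_k,t_{k+1}]$ put
\[
u_s=e^{-rV}P_rf,\qquad r=t_{k+1}-s\in[0,\tau].
\]
Then $u_{t_{k+1}}=f$ and $u_{t_k}=Qf$, and $u,\nabla u$ are bounded by Lemma \ref{l:stab}. In $(\partial_s+L)u_s$ the terms containing $Vu_s$ and $\Delta P_rf$ cancel, leaving
\[
(\partial_s+L)u_s=\frac{\sigma^2r}{2}\,e^{-rV}\Bigl[\bigl(r|\nabla V|^2-\Delta V\bigr)P_rf-2\nabla V\cdot\nabla P_rf\Bigr].
\]
We have $re^{-rV}|\nabla V|\leq C$ by \eqref{eq:grad}, and $|\nabla V|+|\Delta V|\leq C\langle x\rangle^2$ by Assumption \ref{asm}. Thus $|(\partial_s+L)u_s|\leq C\tau\langle x\rangle^2$, and \eqref{eq:weak} and \eqref{eq:m2} give
\[
|m_{t_{k+1}}(f)-m_{t_k}(Qf)|\leq C(1+T)\tau^2.
\]
By mollification this holds whenever $\|f\|_{\BL}\leq1$. Since $\gamma_{k+1}(f)=\gamma_k(Qf)$, Lemma \ref{l:stab} yields
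\[
\|m_{t_{k+1}}-\gamma_{k+1}\|_*\leq(1+C_V'\tau)\,\|m_{t_k}-\gamma_k\|_*+C(1+T)\tau^2.
\]
The claim follows by iterating $n\leq T/\tau$ times from $m_0=\gamma_0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}
The measures $\gamma_n^N$ and $m_{t_n}$ are positive multiples of $\rho_n^N$ and $\rho_{t_n}$. We use the triangle inequality through $\eta_n$, apply Lemma \ref{l:norm} to both terms, and insert Propositions \ref{p:N} and \ref{p:time}:
\begin{align*}
\E\,\W(\rho_n^N,\rho_{t_n})&\leq e^{CT(1+T)}\bigl(\E\|\gamma_n^N-\gamma_n\|_*+\|m_{t_n}-\gamma_n\|_*\bigr)\\
&\leq Ce^{C(1+T^2)}\bigl(\ve(N,d)+\tau\bigr).\qedhere
\end{align*}
\end{proof}

\end{document}
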